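\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\title{The Manifold Effect Is Unavoidable:\\ Marchenko--Pastur and Bai--Yin Bounds for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimension, principal component analysis (PCA) assigns very unequal shares of the variance to its components, even when the data are pure noise. We ask whether any data distribution can weaken this manifold effect. Let $n$ points be drawn independently from an arbitrary distribution on $\R^d$, with $d/n\to\gamma\in(0,\infty)$. Nothing is assumed about moments, covariance, or dependence between features. We prove that, with probability exponentially close to one, the largest eigenvalue of the sample covariance matrix is at least $(1+\sqrt\gamma)^2-\varepsilon$ times the average eigenvalue, and the smallest is at most $(1-\sqrt\gamma)_+^2+\varepsilon$ times the average. The normalized spectrum also asymptotically dominates the Marchenko--Pastur law on every operator convex function. Gaussian noise attains all three bounds. The proof shows that a bounded spectrum forces distance concentration. Finally, for every finite $n$ and $d$, the uniform distribution on the sphere maximizes the expected entropy of the variance shares of uncentered PCA.
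\end{abstract}

\section{Introduction}

Modern data sets often have about as many features as samples, and two symptoms of the curse of dimensionality then appear. The first is \emph{distance concentration}: all points are nearly equally far from a query, so nearest neighbor search loses its meaning \cite{beyer,aggarwal}. The second is a skewed PCA spectrum, in which the leading components take a disproportionate share of the variance and the trailing ones look redundant.

Peng, Gui and Wu \cite{peng} call the second symptom the \emph{manifold effect} and argue that it is inevitable. Their theorem concerns independent and identically distributed (IID) features, and rests on the fact that $d-n$ eigenvalues vanish when $d>n$. It does not measure the skew among the other eigenvalues, and it does not apply when $d\le n$. This leaves the underlying question open. How flat can the PCA spectrum of an IID sample be, if the distribution may be chosen freely? A fixed feature map turns an IID sample into another IID sample. So this also asks how much of the effect can be removed by a whitening transformation or an embedding chosen in advance.

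For pure noise the spectrum is known. It follows the Marchenko--Pastur law \cite{mp}, and for $\gamma\le1$ its extreme points converge to $(1\pm\sqrt\gamma)^2$ \cite{geman,silverstein,baiyin}. These results extend to dependent features when quadratic forms of the data concentrate \cite{baizhou,yaskov,ct}; see \cite{fan,ma} for recent local versions. Many distributions violate that hypothesis and have other spectra, and nothing in these theorems prevents such a spectrum from being narrower. A deterministic design can indeed be perfectly flat: list the vectors $\pm e_1,\dots,\pm e_d$ repeatedly.

The closest distribution-free results concern whitened data. Yaskov \cite{yaskov} applies Jensen's inequality to a leave-one-out identity, and the isotropic case of our resolvent bound (Proposition 1) is implicit in his argument. Mourtada \cite{mourtada} bounds the expected trace of the inverse whitened covariance from below, and deduces that Gaussian designs are asymptotically the easiest for least squares. Whitening changes the PCA spectrum, however. Nor can one compare with a Gaussian of the same covariance, because that comparison is false (Section \ref{sec:examples}). Our edge bounds resemble the Alon--Boppana theorem \cite{nilli}, its extension to irregular graphs by Hoory \cite{hoory}, and the lower bounds for spectral sparsification in \cite{st}. To our knowledge, sharp edge bounds for arbitrary distributions have not appeared before.

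We prove the following.
\begin{itemize}
\item No distribution improves on the Bai--Yin edges, or on the Marchenko--Pastur value of an operator convex statistic such as the one defining effective rank (Theorem 2). For example, with four samples per feature, the condition number is asymptotically at least $9$.
\item The two symptoms are linked: a bounded spectrum forces even nearest neighbors to be almost orthogonal (Theorem 1).
\item For the entropy of the variance shares, the extremal problem has an exact solution in every dimension and for every sample size (Theorem 3).
\end{itemize}

Section \ref{sec:background} collects the tools. Section \ref{sec:distance} treats distance concentration, Section \ref{sec:manifold} proves the bounds on the manifold effect, and Section \ref{sec:conclusion} concludes.

\section{Background Mathematics}\label{sec:background}

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|A\|_p$ for the Schatten norm. A scalar in a matrix expression stands for that multiple of the identity. The probabilistic inequalities below are in \cite{blm}, and the matrix facts are in \cite{bhatia}.

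\head{Bounded Differences Inequality:} Let $F$ be a function of $n$ independent variables that changes by at most $L$ when one variable is changed. Then $\Pb(|F-\E F|\ge u)\le2e^{-2u^2/(nL^2)}$. We call a sequence of events \emph{non-negligible} if its probability is $e^{-o(n)}$. If $L=O(1)$ and $u_n$ is deterministic, it follows that
\begin{equation}\label{eq:bd}
F\le u_n\ \text{on a non-negligible event}\quad\Longrightarrow\quad \E F\le u_n+o(n).
\end{equation}
The same holds for lower bounds.

\head{Efron--Stein Inequality:} $\operatorname{var}(F)\le\sum_j\E(F-F_j)^2$ whenever $F_j$ does not depend on the $j$th variable.

\head{Perturbation Inequalities:} Let $A,A'$ be symmetric. If $f$ is monotone with values in $[0,1]$, then $|\Tr f(A)-\Tr f(A')|\le\rank(A-A')$. If $f$ is $L$-Lipschitz, then $\|f(A)-f(A')\|_2\le L\|A-A'\|_2$. Compressing $A$ to a subspace does not increase the number of eigenvalues above, or below, a given level.

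\head{Rank-One Updates:} Let $\Gamma\succ0$, $q=v^T\Gamma v$ and $G=(\Gamma^{-1}+vv^T)^{-1}$. Then
\begin{equation}\label{eq:sm}
G=\Gamma-\frac{\Gamma vv^T\Gamma}{1+q},\qquad Gv=\frac{\Gamma v}{1+q}.
\end{equation}
Put $u(v)=\Gamma^{1/2}v/\sqrt{1+v^T\Gamma v}$, so that $|u(v)|<1$. For a second vector $v'$ with $q'=v'^T\Gamma v'$, a $2\times2$ determinant gives
\begin{equation}\label{eq:two}
\log\det(\Gamma^{-1}+vv^T+v'v'^T)=\log\frac{(1+q)(1+q')}{\det\Gamma}-\sum_{j\ge1}\frac{\ip{u(v)}{u(v')}^{2j}}{j}.
\end{equation}

\head{Operator Convex Functions:} A continuous function $\varphi:[0,\infty)\to\R$ is operator convex if $A\mapsto\varphi(A)$ is convex for the positive semidefinite order in every dimension. Examples are $x\log x$, $1/(x+t)$ and $-\log(x+t)$ for $t>0$, $x^s$ for $1\le s\le2$, and $-x^s$ for $0<s\le1$. Every such function has the form
\begin{equation}\label{eq:oc}
\varphi(x)=c_0+c_1(x-1)+c_2(x-1)^2+\int_{(0,\infty)}\frac{(x-1)^2}{x+t}\,\pi(dt),
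\end{equation}
where $c_2\ge0$ and $\pi$ is a positive measure \cite{lr}.

\head{Marchenko--Pastur Law:} The law $\rho_\gamma$ has density $\sqrt{(b_+-x)(x-b_-)}/(2\pi\gamma x)$ on $[b_-,b_+]$, where $b_\pm=(1\pm\sqrt\gamma)^2$, and an atom of mass $(1-1/\gamma)_+$ at zero. Its mean is one. For $t>0$, the number $\theta_\gamma(t)=\int x/(x+t)\,d\rho_\gamma$ is the unique root in $[0,\min(1,1/\gamma)]$ of
\begin{equation}\label{eq:mp}
t\theta=(1-\theta)(1-\gamma\theta).
\end{equation}

\medskip
The next lemma lets us dispense with moment assumptions. The sample covariance matrix of $x_1,\dots,x_n$ is
\begin{equation}\label{eq:C}
C=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^T=\frac1{2n^2}\sum_{i,j}(x_i-x_j)(x_i-x_j)^T .
\end{equation}

\head{Lemma 1:} Let $x_1,\dots,x_n$ be IID with law $\mu=\mu_n$ on $\R^d$, where $d/n\to\gamma\in(0,\infty)$. Suppose that $\Tr C\le d$ on a non-negligible event, and fix $\delta\in(0,1/2)$. For large $n$ there is a ball $\Omega$ with $\mu(\Omega)\ge1-\delta$ such that
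\[
c=\E[x_1\mid x_1\in\Omega],\qquad v_i=\frac{x_i-c}{\sqrt n}\mathbf 1_{\{x_i\in\Omega\}},\qquad S=\sum_iv_iv_i^T,\qquad\Sigma=\E S
\]
have the following properties.
\begin{itemize}
\item[(a)] $|v_i|^2\le17\gamma/\delta$.
\item[(b)] If $P$ is a deterministic orthogonal projection and $\Tr PC\le u_n$ on a non-negligible event, then $(1-\delta)\Tr P\Sigma\le u_n+o(n)$. In particular, $(1-\delta)\Tr\Sigma\le d+o(n)$.
\item[(c)] $C=S+S_{\rm out}-(\bar x-c)(\bar x-c)^T$, where $S_{\rm out}=\frac1n\sum_{x_i\notin\Omega}(x_i-c)(x_i-c)^T$. Except with exponentially small probability, at most $2\delta n$ points lie outside $\Omega$.
\end{itemize}

\head{Proof:} When $\Tr C\le d$, at most $\delta n^2/2$ ordered pairs satisfy $|x_i-x_j|^2>4d/\delta$. Apply \eqref{eq:bd} to the number of such pairs divided by $n$. This gives $\Pb(|x_1-x_2|^2>4d/\delta)\le\delta$ for large $n$. Hence some closed ball $\Omega$ of radius $2\sqrt{d/\delta}$ has measure at least $1-\delta$. It contains $c$, which proves (a).

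Let $C'$ be the last expression in \eqref{eq:C}, restricted to pairs inside $\Omega$. Then $C'\preceq C$, $\E C'=(1-1/n)\mu(\Omega)\Sigma$, and $\Tr PC'$ has bounded differences. So (b) follows from \eqref{eq:bd}. Part (c) is an identity together with the binomial tail bound. \qed

\section{Distance Concentration}\label{sec:distance}

If a query has a fair chance of having one close neighbor, it also has a chance of having many, and such a cluster produces a large eigenvalue. We make this precise for the samples to which the general problem will be reduced.

\head{Definition:} A \emph{regular sample} consists of IID vectors $v_1,\dots,v_N\in\R^d$, whose law may depend on $N$, such that $d/N\to\gamma\in(0,\infty)$ and
\[
|v_i|^2\le K,\qquad\|\Sigma\|\le K
\]
for a constant $K$. Here $S_m=\sum_{i\le m}v_iv_i^T$, $S=S_N$ and $\Sigma=\E S$.

\medskip
For a regular sample, expanding the cube gives the first bound below, and H\"older's inequality gives the second:
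\begin{equation}\label{eq:cube}
\E\Tr S^3\le\Tr\Sigma^3+3K\Tr\Sigma^2+NK^3\le5K^3N,\qquad \E\Tr PS=o(N).
\end{equation}
The second bound holds for every random orthogonal projection $P$ with $\E\rank P=o(N)$.

\head{Theorem 1:} Suppose that, for a regular sample and some constant $b>0$, the expected number of eigenvalues of $S$ above $b$ is $o(N)$. Then
\begin{equation}\label{eq:four}
N\,\E\ip{v_1}{v_2}^4\to0 .
\end{equation}
In particular, $\max_{j<N}|\ip{v_N}{v_j}|\to0$ in probability.

\head{Proof:} Write $v=v_N$, and let $P$ be the spectral projection of $S_{N-1}$ on $(b,\infty)$. Then
\[
\sum_{j<N}\ip v{v_j}^2\le bK+v^TS_{N-1}Pv .
\]
The last term has expectation at most $(K/N)\E\Tr PS_{N-1}=o(1)$. Fix $\delta>0$ and an integer $k>(bK+1)/\delta^2$. With probability tending to one, fewer than $k$ indices $j<N$ satisfy $|\ip v{v_j}|>\delta$.

Given $v$, the number of these indices is binomial with parameters $N-1$ and $p(v)=\Pb(|\ip v{v_1}|>\delta\mid v)$. When $Np(v)$ is bounded away from zero, so is the probability that this number reaches $k$. Therefore $Np(v)\to0$ in probability. Markov's inequality gives $Np(v)\le K^2/\delta^2$, so also $N\E p(v)\to0$. Finally,
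\[
N\E\ip v{v_1}^4\le\delta^2K^2+K^4N\E p(v),
\]
and $\delta$ is arbitrary. \qed

If the points have a common length that is bounded away from zero, Theorem 1 says that the relative distance ratio $(D_{\max}-D_{\min})/D_{\min}$ of \cite{peng} tends to zero for both the Euclidean and the cosine distance. We will use the following consequence.

\head{Lemma 2:} Suppose that a regular sample satisfies \eqref{eq:four}. Let $f$ be continuous on $[0,\infty)$ with a finite limit at infinity, and put $\Gamma=f(S_{N-1})$. Then $v_N^T(\Gamma-\E\Gamma)v_N\to0$ in $L^2$.

\head{Proof:} By partial fractions and the Stone--Weierstrass theorem, $f$ is a uniform limit of linear combinations of $1$ and the functions $1/(x+t)$, $t>0$. So we may take $f(x)=1/(x+t)$. Let $T=\E v_1^{\otimes4}$. Every deterministic matrix $A$ satisfies
\[
\E(v_N^TAv_1)^4=\ip T{A^{\otimes4}T}\le\|A\|^4\,\E\ip{v_1}{v_2}^4 .
\]
By \eqref{eq:sm}, deleting $v_j$ changes $v_N^T\Gamma v_N$ by at most $(v_N^TA_jv_j)^2$, where $A_j$ is independent of $(v_j,v_N)$ and $\|A_j\|\le1/t$. The Efron--Stein inequality, applied conditionally on $v_N$, bounds the squared $L^2$ norm by $t^{-4}N\E\ip{v_1}{v_2}^4$. \qed

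\section{Manifold Effect}\label{sec:manifold}

\subsection{Theoretical Analysis}

\noindent\textbf{Definition:} Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of the matrix $C$ in \eqref{eq:C}. The \emph{normalized eigenvalues} are $\ell_i=d\lambda_i/\Tr C$. They have mean one, and $\ell_i/d$ is the variance share of a principal component. If $C=0$, we set $(\ell_i)=(0,\dots,0,d)$.

\head{Theorem 2:} Let $d=d(n)$ satisfy $d/n\to\gamma\in(0,\infty)$, let $\varepsilon>0$, and let $\varphi$ be operator convex. There are $\alpha>0$ and $n_0$ with the following property. For every $n\ge n_0$ and \emph{every} probability distribution on $\R^d$, an IID sample of size $n$ satisfies, with probability at least $1-e^{-\alpha n}$:
\begin{itemize}
\item[(i)] $\displaystyle\frac1d\sum_{i=1}^d\varphi(\ell_i)\ge\int\varphi\,d\rho_\gamma-\varepsilon$;
\item[(ii)] the $\lceil\alpha d\rceil$ largest $\ell_i$ have average at least $(1+\sqrt\gamma)^2-\varepsilon$;
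\item[(iii)] at least $\alpha d$ of the $\ell_i$ are at most $(1-\sqrt\gamma)_+^2+\varepsilon$.
\end{itemize}

We prove one proposition for each part. Each compares the spectrum with the total variance $\Tr\Sigma$. The unknown matrix $\Sigma$ is eliminated by testing resolvent identities against functions of the \emph{expected} resolvent $R$.

\head{Proposition 1 (bulk):} Let $v_1,\dots,v_N\in\R^d$ be IID with finite second moment, and define $S_m,S,\Sigma$ as in Section \ref{sec:distance}. For $t>0$ put $k_m=\E\Tr S_m(S_m+t)^{-1}$. Then
\begin{equation}\label{eq:bulk}
t\,k_{N-1}^2\le k_N\Big(1-\frac{k_{N-1}}d\Big)\Big(1-\frac{k_N}N\Big)\Tr\Sigma .
\end{equation}
Consequently, if $d/N\to\gamma$ and $\Tr\Sigma\le\sigma d+o(N)$ for some $\sigma>0$, then $\limsup k_N/d\le\theta_\gamma(t/\sigma)$.

\head{Proof:} Let $G=(S+t)^{-1}$, $\Gamma=(S_{N-1}+t)^{-1}$, $R=\E\Gamma$, $v=v_N$ and $q=v^T\Gamma v$. The variable $h=q/(1+q)=v^TGv$ has mean $k_N/N$. By exchangeability, \eqref{eq:sm} and the Cauchy--Schwarz inequality,
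\begin{align*}
\Tr R^{-1/2}(1-t\,\E G)=N\,\E\frac{v^TR^{-1/2}\Gamma v}{1+q}
&\le\big(N\E\,v^TR^{-1/2}\Gamma R^{-1/2}v\big)^{1/2}\big(N\E\,h(1-h)\big)^{1/2}\\
&\le(\Tr\Sigma)^{1/2}\big(k_N(1-k_N/N)\big)^{1/2}.
\end{align*}
The last step uses the independence of $\Gamma$ and $v$, and the concavity of $h(1-h)$.

Since $\E G\preceq R$, the left side is at least $\Tr(R^{-1/2}-tR^{1/2})$. The function $r^{-1/2}-tr^{1/2}$ is convex, and the mean eigenvalue of $R$ is $\bar r=(1-k_{N-1}/d)/t$. So the left side is at least $k_{N-1}/\sqrt{\bar r}$, which proves \eqref{eq:bulk}.

As $|k_N-k_{N-1}|\le1$, every limit point $\theta\in[0,\min(1,1/\gamma)]$ of $k_N/d$ satisfies $(t/\sigma)\theta\le(1-\theta)(1-\gamma\theta)$. Comparison with \eqref{eq:mp} gives the last claim. \qed

\head{Proposition 2 (upper edge):} Under the hypothesis of Theorem 1,
\[
\Tr\Sigma\le\frac{b\,d}{(1+\sqrt\gamma)^2}+o(N).
\]

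\head{Proof:} Fix $\eta>0$. Put $z=b+2\eta$ and $f(x)=1/(z-\min(x,b+\eta))$. This function is Lipschitz, with values in $[1/z,1/\eta]$. Let
\[
G=f(S),\qquad\Gamma=f(S_{N-1}),\qquad R=\E\Gamma,\qquad v=v_N,\qquad r=v^TRv .
\]

\emph{Part I: a leave-one-out formula.} Let $P$ and $P_-$ be the spectral projections of $S$ and $S_{N-1}$ on $(b,\infty)$. Exchangeability and \eqref{eq:cube} give $\E|Pv|^2\to0$, and independence gives $\E|P_-v|^2\to0$. Put $\tilde v=v-P_-v$ and $\tilde S=S_{N-1}+\tilde v\tilde v^T$. Then $\|S-\tilde S\|_2\to0$ in probability. The subspace $L=\ker P_-$ contains $\tilde v$ and is invariant under $\tilde S$.

Suppose that $\tilde S$ has a unit eigenvector $\psi\in L$ with eigenvalue above $b+\eta$. Then $\ip\psi{\tilde v}^2\ge\eta$. With the Lipschitz function $\chi(x)=\min(1,(x-b)_+/\eta)$, we get
\[
\eta\le\tilde v^T\chi(\tilde S)\tilde v=v^T\chi(S)v+o_{\Pb}(1)\le|Pv|^2+o_{\Pb}(1).
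\]
Hence $\tilde S\preceq b+\eta$ on $L$ with probability tending to one. In that case $f(\tilde S)$ and $\Gamma$ are true resolvents on $L$. The rank-one formula gives $f(\tilde S)\tilde v=\Gamma\tilde v/(1-\tilde q)$, where $\tilde q=\tilde v^T\Gamma\tilde v$ and
\[
\frac1{1-\tilde q}=1+\tilde v^Tf(\tilde S)\tilde v\le1+\frac K\eta .
\]
By Theorem 1 and Lemma 2, $\tilde q-r\to0$ in probability. Define $y=1/(1-r)$ if $1-r\ge\eta/(2\eta+2K)$, and $y=0$ otherwise. Then $y$ is a bounded function of $v$, $\Pb(y=0)\to0$, and the bounded vector $Gv-y\Gamma v$ tends to zero in probability.

We have $\|(zG-1)-GS\|_1\le\eta^{-1}\Tr PS$ and $\|G-\Gamma\|_2=O(1)$. So for deterministic $B$ with $\|B\|=O(1)$,
\begin{equation}\label{eq:upper}
\Tr B(zR-1)=N\E\,v^TBGv+o(N)=N\E\,y\,v^TBRv+o(N).
\end{equation}

\emph{Part II: the test matrix.} Let $\tau=\sqrt\gamma/(1+\sqrt\gamma)$, $\zeta=(z\tau^3)^{1/2}$ and $W=(1-\zeta R^{1/2})_+$. Then $|v|\le|Wv|+\zeta\sqrt r$. When $r<1$, the Cauchy--Schwarz inequality gives
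\[
|v|^2\le\frac{|Wv|^2}{1-r}+\zeta^2 .
\]
Take expectations and use \eqref{eq:upper} with $B=W^2R^{-1}$:
\[
\Tr\Sigma-\zeta^2N\le\Tr W^2(z-R^{-1})+o(N)\le d\,\max_{x>0}\,(1-\zeta/x)_+^2(z-x^2)+o(N).
\]
The maximum is attained at $x^3=\zeta z$ and equals $z(1-\tau)^3$. Thus
\[
\limsup\frac{\Tr\Sigma}d\le\frac{z\tau^3}\gamma+z(1-\tau)^3=\frac z{(1+\sqrt\gamma)^2}.
\]
Now let $\eta\to0$. \qed

A gap at the bottom of the spectrum does not force distance concentration, so Lemma 2 is not available at the lower edge. We replace it by a second-order inequality that comes from the sign of the series in \eqref{eq:two}.

\head{Proposition 3 (lower edge):} Consider a regular sample with $\gamma<1$. Let $\limsup m/N<1$, and suppose that the number $\varrho$ of eigenvalues of $S_m$ below a constant $a_1>0$ satisfies $\E\varrho=o(N)$. Then
\[
\Tr\Sigma\ge\frac{a_1d}{(1-\sqrt\gamma)^2}-o(N).
\]

\head{Proof:} Fix $a\in(0,a_1)$ and put $\eta=a_1-a$. Write $A\vee\eta=A+(\eta-A)_+$, and define
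\[
M=S-a,\qquad G=(M\vee\eta)^{-1},\qquad G_k=\big((S_m-a)\vee\eta+S_k-S_m\big)^{-1}
\]
for $k\in\{N-2,N-1,N\}$. The matrices $G$ and $G_k$ have norm at most $1/\eta$, and $\rank(G-G_k)\le2\varrho+2$. Both $GM-1$ and $MGM-M$ have bounded norm and rank at most $\varrho$. Let
\[
\Gamma=G_{N-2},\qquad R=\E\Gamma,\qquad v=v_{N-1},\qquad q=v^T\Gamma v,\qquad w=\frac1{1+q}.
\]
In Parts I and II, $B$ is any deterministic symmetric matrix with $\|B\|=O(1)$. We put $D_0=-2aB$, and $D_i=Bv_iv_i^T+v_iv_i^TB$ for $i\ge1$.

\emph{Part I: replacing $G$ by $G_k$.} The matrix $G$ is symmetric in all the samples. The matrix $G_k$ is symmetric in those indexed by $J=\{m+1,\dots,k\}$, and $|J|$ is proportional to $N$.

Let $\Psi(v,G)$ be a fixed polynomial in forms $v^TAv$, where each $A$ is a product of copies of $B$ and $G$. Replacing $G$ by $G_k$ changes $A$ by a bounded matrix $\Delta$ of rank $O(\varrho+1)$. If $P$ projects onto the range of $\Delta$, then $\sum_i|v_i^T\Delta v_i|\le\|\Delta\|(KN\Tr PS)^{1/2}$, which has expectation $o(N)$ by \eqref{eq:cube}. We may therefore restrict a sum to $J$ by exchangeability, make the replacement, and use exchangeability again:
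\begin{equation}\label{eq:t1}
\E\sum_{i=1}^N\Psi(v_i,G)=N\,\E\Psi(v,G_{N-1})+o(N).
\end{equation}
The same procedure gives
\begin{equation}\label{eq:t2}
\E\sum_{1\le i\ne j\le N}\Tr GD_iGD_j=N^2\,\E\Tr G_ND_{N-1}G_ND_N+o(N).
\end{equation}
Indeed, the sum over distinct $i,j\in J$ equals $\Tr(GD_J)^2-\sum_{i\in J}\Tr(GD_i)^2$, where $D_J=\sum_{i\in J}D_i$ satisfies $\|D_J\|_3\le2\|B\|\|S\|_3$. The second term is of the type just treated. The replacement changes the first by $O(\|G-G_N\|_3\|S\|_3^2)$, which has expectation $o(N)$. Both terms have expectation $O(N)$, so the factor $N(N-1)$ may be written as $N^2$.

\emph{Part II: an identity and an inequality.} We have $\sum_iv_i^TBGv_i=\Tr B(1+aG)+O(\varrho)$. By \eqref{eq:t1} and \eqref{eq:sm},
\begin{equation}\label{eq:first}
N\E\,w\,v^TB\Gamma v=\Tr B(1+aR)+o(N).
\end{equation}
We claim that also
\begin{equation}\label{eq:second}
N\E\,w\,v^TB\Gamma Bv\ge\Tr B^2(1+aR)-2\Tr B^2-o(N).
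\end{equation}
Since $\sum_{i\ge0}D_i=BM+MB$, there are two ways to expand $\Tr(G\sum_{i\ge0}D_i)^2$. They give
\begin{equation}\label{eq:expand}
2\Tr B^2+2\Tr BGBM+O(\varrho)=\sum_{i\ge1}\Tr(GD_i)^2+Z,
\end{equation}
where
\[
Z=\sum_{1\le i\ne j\le N}\Tr GD_iGD_j+2\sum_{i\ge1}\Tr GD_iGD_0+\Tr(GD_0)^2 .
\]

We show that $\E Z\ge-o(N)$. Condition on $\Gamma$. With $u$ as in \eqref{eq:two}, put
\[
U_j=\E\Big[\frac d{ds}\Big|_{s=0}u(v+sBv)^{\otimes2j}\ \Big|\ \Gamma\Big],\qquad V=\Gamma^{1/2}D_0\Gamma^{1/2}.
\]
Apply \eqref{eq:two} to $v+sBv$ and $v_N+s'Bv_N$, and take the mixed derivative at $s=s'=0$. The series may be differentiated and averaged term by term, because $|u|^2\le K/(K+\eta)<1$. We obtain
\[
\E[\Tr G_ND_{N-1}G_ND_N\mid\Gamma]=\sum_{j\ge1}\frac{|U_j|^2}j\ge\|U_1\|_2^2 .
\]
For any vector $x$, \eqref{eq:sm} gives $\Tr(\Gamma^{-1}+xx^T)^{-1}D_0=\Tr V-u(x)^TVu(x)$. Putting $x=v+sBv$ and differentiating yields
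\[
\E[\Tr G_{N-1}D_{N-1}G_{N-1}D_0\mid\Gamma]=\Tr U_1V .
\]
Finally, $\Tr(GD_0)^2=\|V\|_2^2+O(\varrho+1)$. By \eqref{eq:t1} and \eqref{eq:t2},
\[
\E Z\ge\E\|NU_1+V\|_2^2-o(N)\ge-o(N).
\]

In \eqref{eq:expand} we have $\Tr(GD_i)^2\ge2(v_i^TGv_i)(v_i^TBGBv_i)$ and $\Tr BGBM=\sum_iv_i^TBGBv_i-a\Tr B^2G$. Hence
\[
\E\sum_i(1-v_i^TGv_i)\,v_i^TBGBv_i\ge a\Tr B^2R-\Tr B^2-o(N).
\]
Now apply \eqref{eq:t1}. Since $1-v^TG_{N-1}v=w$ and $G_{N-1}\preceq\Gamma$, this proves \eqref{eq:second}.

\emph{Part III: the test matrix.} Let $\tau=\sqrt\gamma/(1-\sqrt\gamma)$, $\kappa=(a\tau)^{1/2}$ and $\zeta=(a\tau^3)^{1/2}$, so that $\kappa^3=a\zeta$. Put
\[
X=R^{-1/2},\qquad Y=\min(X,2\kappa),\qquad p=v^TY\Gamma v,\qquad e=v^TY\Gamma Yv .
\]
Relations between traces and expectations in this part hold up to $o(N)$. Taking $B=1$ and $B=Y$ in \eqref{eq:first} gives
\[
N\E\,wq=\Tr(1+aR),\qquad N\E\,wp=\Tr Y(1+aR).
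\]
Taking $B=Y-\kappa$ in \eqref{eq:second} and using these two identities gives
\[
N\E\,we\ge\Tr Y^2(1+aR)-2\Tr(Y-\kappa)^2 .
\]
Since $qe\ge p^2\ge2\zeta p-\zeta^2$ and $w=1-wq$,
\[
e=we+wqe\ge we+2\zeta wp+\zeta^2wq-\zeta^2 .
\]
By independence, $N\E e=\Tr\Sigma Y^2R$. Therefore
\begin{equation}\label{eq:partA}
\Tr\Sigma Y^2R+\zeta^2N\ge\Tr(Y+\zeta)^2(1+aR)-2\Tr(Y-\kappa)^2 .
\end{equation}
Convexity of the matrix inverse gives $R^{-1}\preceq\E\Gamma^{-1}\preceq\Sigma-a+\E(a_1-S_m)_+$, and the last matrix has trace $o(N)$. As $0\preceq1-Y^2R\preceq1$,
\begin{equation}\label{eq:partB}
\Tr\Sigma(1-Y^2R)\ge\Tr(a+R^{-1})(1-Y^2R)=\Tr(X^2-Y^2)(1+aR).
\end{equation}
Adding \eqref{eq:partA} and \eqref{eq:partB} gives $\Tr\Sigma+\zeta^2N\ge\Tr g(X)$, where
\[
g(x)=(x^2+2\zeta y+\zeta^2)\Big(1+\frac a{x^2}\Big)-2(y-\kappa)^2,\qquad y=\min(x,2\kappa).
\]

The minimum of $g$ is $g(\kappa)=a+3\kappa^2+3\zeta\kappa+\zeta^2=a(1+\tau)^3$. Indeed, for $0<x\le2\kappa$,
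\[
g(x)-g(\kappa)=(x-\kappa)^2\Big(\frac{2\kappa-x}x+\frac{\zeta(2x+\kappa)}{x^2}\Big)\ge0,
\]
and for $x>2\kappa$,
\[
g(x)-g(\kappa)\ge x^2+\frac{4\kappa^4}{x^2}-5\kappa^2\ge0 .
\]
It follows that
\[
\liminf\frac{\Tr\Sigma}d\ge a(1+\tau)^3-\frac{a\tau^3}\gamma=\frac a{(1-\sqrt\gamma)^2}.
\]
Now let $a\to a_1$. \qed

\head{Proof of Theorem 2:} We first reduce (i) to the following claim, for each fixed $t,\varepsilon>0$:
\begin{equation}\label{eq:iprime}
\frac1d\sum_i\frac{\ell_i}{\ell_i+t}\le\theta_\gamma(t)+\varepsilon .
\end{equation}
The function $(x-1)^2/(x+t)$ is an affine function minus a positive multiple of $x/(x+t)$. Both $(\ell_i)$ and $\rho_\gamma$ have mean one, so \eqref{eq:iprime} gives (i) for this function. The integrand in \eqref{eq:oc} is nonnegative and decreasing in $t$, and $t(x-1)^2/(x+t)$ increases to $(x-1)^2$ as $t\to\infty$. Thus $\varphi$ is bounded below by an affine function plus a finite positive combination of these functions, with $\rho_\gamma$-integral as close to that of $\varphi$ as we wish.

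Suppose that one of \eqref{eq:iprime}, (ii), (iii) admits no $\alpha$ and $n_0$. Then, along a subsequence of $n$, there are laws $\mu_n$ and numbers $\alpha_n\to0$ for which it fails on a non-negligible event $\mathcal E$. Put $k=\lceil\alpha_nd\rceil=o(n)$. By our convention, $C\ne0$ on $\mathcal E$ for large $n$. Rescale the data by a deterministic factor so that $d$ is a median of $\Tr C$ given $\mathcal E$. This does not change the $\ell_i$, and both
\[
\mathcal E_-=\mathcal E\cap\{\Tr C\le d\}\qquad\text{and}\qquad\mathcal E_+=\mathcal E\cap\{\Tr C\ge d\}
\]
are non-negligible. Fix a small $\delta>0$ and apply Lemma 1. We may assume that at most $2\delta n$ points lie outside $\Omega$ on $\mathcal E_\pm$.

\emph{Failure of \eqref{eq:iprime}.} On $\mathcal E_+$ we have $\lambda_i\ge\ell_i$ and $\rank(C-S)\le2\delta n+1$. By \eqref{eq:bd},
\[
\E\Tr S(S+t)^{-1}\ge d(\theta_\gamma(t)+\varepsilon)-2\delta n-o(n).
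\]
Lemma 1(b) and Proposition 1 bound the left side by $d\,\theta_\gamma((1-\delta)t)+o(n)$. This is a contradiction for small $\delta$.

\emph{Failure of (ii).} Put $b=(1+\sqrt\gamma)^2-\varepsilon$, which we may assume positive. On $\mathcal E$, fewer than $k$ of the $\ell_i$ exceed $b$, and every orthogonal projection $P$ satisfies
\begin{equation}\label{eq:PC}
\Tr PC\le b\,(\rank P+k)\,\frac{\Tr C}d .
\end{equation}
On $\mathcal E_-$, Lemma 1(c) shows that $S$ has at most $k$ eigenvalues above $b$. By \eqref{eq:bd}, their expected number is $o(n)$.

Let $P$ be the spectral projection of $\Sigma$ on $(4b,\infty)$. Lemma 1(b) and \eqref{eq:PC} give
\[
\tfrac12\Tr P\Sigma\le b\rank P+o(n)\le\tfrac14\Tr P\Sigma+o(n),
\]
so $\Tr P\Sigma=o(n)$. The vectors $(1-P)v_i$ form a regular sample to which Proposition 2 applies. Hence $\Tr\Sigma\le bd/(1+\sqrt\gamma)^2+o(n)$.

On $\mathcal E_+$, let $Q$ project onto the range of $S_{\rm out}$. By Lemma 1(c) and \eqref{eq:PC},
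\[
\Tr S\ge\Tr(1-Q)C\ge d-2b\delta n-o(n).
\]
By \eqref{eq:bd}, the same lower bound holds for $\Tr\Sigma$. Letting $\delta\to0$ gives $b\ge(1+\sqrt\gamma)^2$, a contradiction.

\emph{Failure of (iii).} If $\gamma>1$, this is impossible because $\rank C<n$. Let $\gamma\le1$ and $a_1=(1-\sqrt\gamma)^2+\varepsilon$. On $\mathcal E_+$, the matrix $C$ has fewer than $k$ eigenvalues below $a_1$. Fix the indices and values of the points outside $\Omega$ so that $\mathcal E_+$ remains non-negligible conditionally. The other $m\ge(1-2\delta)n$ points are then IID with law $\mu(\cdot\mid\Omega)$.

Let $L$ be the subspace orthogonal to the range of $S_{\rm out}$ and to the eigenvectors of $\Sigma$ with eigenvalue above $1/\delta$. It is now deterministic, and $\dim L\ge d-2\delta n-\delta\Tr\Sigma$. The compressions to $L$ satisfy $C|_L\preceq S|_L$. By interlacing and \eqref{eq:bd}, the conditional expected number of eigenvalues of $S|_L$ below $a_1$ is $o(n)$.

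Project the $m$ remaining vectors $v_i$ onto $L$, and add independent copies until there are $N=\lceil(1+\delta)n\rceil$. Along a further subsequence this is a regular sample, with aspect ratio $\gamma'=\gamma+O(\delta)$ and $\gamma'<1$. Its total variance is at most $(1+O(\delta))d$ by Lemma 1(b). Proposition 3 gives $a_1\le(1+O(\delta))(1-\sqrt{\gamma'})^2$, which is false for small $\delta$. \qed

Theorem 2 translates into the usual PCA diagnostics. Let $\mathrm{CCR}_k$ be the cumulative contribution ratio of the $k$ leading components. The \emph{effective rank} \cite{roy} is $\exp(-\sum_ip_i\log p_i)$, where $p_i=\ell_i/d$.

\head{Corollary:} In the setting of Theorem 2, the following hold for every distribution, except with exponentially small probability.
\begin{itemize}
\item[(a)] If $\gamma<1$, the condition number $\ell_d/\ell_1$ is at least $\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^2-\varepsilon$.
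\item[(b)] The effective rank is at most $(1+\varepsilon)\min(n,d)\exp\big(-\frac{\min(n,d)}{2\max(n,d)}\big)$.
\item[(c)] If $k/d\to\beta\in(0,\min(1,1/\gamma))$, then $1-\mathrm{CCR}_k\le(1-k/d)(1-k/n)+\varepsilon$.
\end{itemize}

\head{Proof:} Part (a) follows from (ii) and (iii). For (b), take $\varphi(x)=x\log x$. Its $\rho_\gamma$-integral is $\gamma/2$ for $\gamma\le1$ and $\log\gamma+1/(2\gamma)$ for $\gamma\ge1$ \cite{page}.

For (c), choose $t$ slightly larger than $(1-\beta)(1-\gamma\beta)/\beta$, so that $\theta_\gamma(t)<\beta$. Let $u$ be the $k$th largest $\ell_i$. Average the inequality $\min(x,u)\le(u+t)x/(x+t)$ over the $\ell_i$, and use \eqref{eq:iprime}. This gives $1-\mathrm{CCR}_k+uk/d\le(u+t)k/d$, which proves (c). \qed

\subsection{An Exact Bound for Finite Samples}

For uncentered PCA, the sign in \eqref{eq:two} also solves an extremal problem with no limit involved.

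\head{Definition:} For $s>0$, let $\varphi_s(x)=(x^s-x)/(s-1)$, with $\varphi_1(x)=x\log x$. Given nonzero points $x_1,\dots,x_n$, put $S=\sum_ix_ix_i^T$ and $H_s=-\Tr\varphi_s(S/\Tr S)$. This is the entropy of order $s$ of the variance shares.

\head{Theorem 3:} Let $n,d\ge2$ and $0<s<2$. Among all distributions on $\R^d\setminus\{0\}$, the expectation of $H_s$ for an IID sample is maximized by the uniform distribution on a sphere centered at the origin. Equality holds only if $x_1$, multiplied by an independent random sign, is uniform on such a sphere.

\head{Proof:} We follow the principle that positive definiteness in two variables makes a multivariate energy convex in the measure \cite{bilyk}. Let $\mu$ be the law of $x_1$, let $\bar\mu$ be its average over rotations, and put $\nu=\mu-\bar\mu$. Every bounded function of $|x|$ has $\nu$-integral zero. Let $F(\tau)$ be the expectation of $H_s$ under the law $\bar\mu+\tau\nu$, for $0\le\tau\le1$. It is a polynomial in $\tau$, and $F'(0)=0$ by rotation invariance.

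\emph{Part I: $F''\le0$.} Fix $A\succeq0$ and vectors $x,y$. For a function $\psi$, define
\[
\Delta\psi=\Tr\psi(A+xx^T+yy^T)-\Tr\psi(A+xx^T)-\Tr\psi(A+yy^T)+\Tr\psi(A).
\]
This vanishes on affine functions. Taylor's formula therefore gives $\Delta\psi=\int_0^\infty\psi''(r)\,\omega(r)\,dr$ for $\psi=\varphi_s$ and for $\psi=-\log(\cdot+t)$. Here $\omega(r)=\Delta[(r-\cdot)_+]$ has bounded support and is $O(r)$. Since $0<s<2$, we have $\varphi_s''(r)=c_s\int_0^\infty t^{s-1}(r+t)^{-2}dt$ with $c_s>0$. By Fubini's theorem and \eqref{eq:two},
\[
\Delta\varphi_s=c_s\int_0^\infty t^{s-1}\sum_{j\ge1}\frac{\ip{u_t(x)}{u_t(y)}^{2j}}j\,dt,
\]
where $u_t$ is the map $u$ for $\Gamma=(A+t)^{-1}$.

Put $T=\Tr A+|x|^2+|y|^2$. The function $\varphi_s(\cdot/T)-T^{-s}\varphi_s$ is linear, so
\[
\Tr\varphi_s\Big(\frac{A+xx^T+yy^T}T\Big)=T^{-s}\Delta\varphi_s+\Tr\varphi_s\Big(\frac{A+xx^T}T\Big)+\Tr\varphi_s\Big(\frac{A+yy^T}T\Big)-\Tr\varphi_s\Big(\frac AT\Big).
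\]
All terms are bounded. Each of the last three depends on $x$ or on $y$ only through its length, so its $\nu\otimes\nu$-integral is zero.

Moreover, $T^{-s}$ is a positive multiple of $\int_0^\infty\xi^{s-1}e^{-\xi T}d\xi$. Hence $T^{-s}\Delta\varphi_s$ is a positive mixture of the nonnegative kernels $e^{-\xi|x|^2}e^{-\xi|y|^2}\ip{u_t(x)}{u_t(y)}^{2j}$. Their $\nu\otimes\nu$-integrals are
\begin{equation}\label{eq:squares}
\Big|\int e^{-\xi|x|^2}u_t(x)^{\otimes2j}\,\nu(dx)\Big|^2\ge0 .
\end{equation}
Taking $A=\sum_{i\ge3}x_ix_i^T$, we obtain
\[
F''(\tau)=-n(n-1)\,\E\iint T^{-s}\Delta\varphi_s\,d\nu\,d\nu\le0 .
\]
Thus $F(1)\le F(0)$.

\emph{Part II: equal lengths.} Under $\bar\mu$, the directions $\hat x_i=x_i/|x_i|$ are IID uniform and independent of the weights $w_i=|x_i|^2/\Tr S$. The function $w\mapsto-\E\Tr\varphi_s(\sum_iw_i\hat x_i\hat x_i^T)$ is symmetric and strictly concave on the simplex. Its unique maximum is at equal weights, which proves the inequality.

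In the case of equality, Part II shows that $|x_1|$ is constant. Part I then gives $A$ and $t$ for which \eqref{eq:squares} vanishes for every $j$. The map $u_t$ is odd, continuous and injective, so even polynomials in $u_t(x)$ are dense among the even continuous functions on the sphere. Hence the even part of $\nu$ is zero. \qed

\subsection{Examples and Sharpness}\label{sec:examples}

\noindent\textbf{Gaussian Noise.} For standard Gaussian data, the $\ell_i$ follow $\rho_\gamma$, with $\ell_d\to(1+\sqrt\gamma)^2$ and $\ell_1\to(1-\sqrt\gamma)_+^2$ \cite{mp,geman,silverstein}. So every constant in Theorem 2, and in parts (a) and (b) of the corollary, is optimal.

\head{One-Hot Data.} Let $x_1$ be uniform on $\{e_1,\dots,e_d\}$. The $\ell_i$ then converge in distribution to $\gamma$ times a Poisson variable of mean $1/\gamma$. This law differs from $\rho_\gamma$ but has the same mean and variance. It therefore cannot dominate $\rho_\gamma$ on all the functions $(x-u)_+$, whose integral over $u>0$ is $x^2/2$. So Theorem 2(i) does not extend to all convex functions.

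The same data show that Theorem 3 fails for $2<s<3$. For two unit vectors with inner product $c$, the variance shares are $(1\pm c)/2$, and $H_s$ is then a strictly convex function of $c^2$. The mean of $c^2$ is $1/d$ for both the sphere and one-hot data, but for one-hot data $c^2\in\{0,1\}$.

\head{Unequal Variances.} A Gaussian need not be extremal among distributions with a given covariance. Let $\gamma<1$, and split the features into two equal blocks with variances $1$ and $\Lambda$. For Gaussian data, the Schur complement of the second block is a Wishart matrix. So the left edge of the limiting spectrum is at most $a_0=(\sqrt{1-\gamma/2}-\sqrt{\gamma/2})^2$.

Now let each point be a Gaussian vector supported on a single block, choosing the second block with probability $p\in(\gamma/2,1/2)$, and scale so that the covariance is unchanged. For large $\Lambda$ the left edge is $(1-\sqrt{\gamma/(2-2p)})^2$. As $p$ decreases to $\gamma/2$, this tends to $a_0/(1-\gamma/2)>a_0$.

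\section{Conclusion}\label{sec:conclusion}

When the dimension is proportional to the sample size, the manifold effect follows from IID sampling alone. Measured by the extreme variance shares or by any operator convex statistic, it is asymptotically weakest for pure noise. No feature map chosen independently of the sample can do better. Skew up to the Marchenko--Pastur level is therefore not evidence of a low-dimensional manifold, while a spectrum flatter than these bounds is evidence against IID sampling.

Three questions are not settled here. The constant $\alpha$ in Theorem 2 is not explicit. For $d>n$, we do not obtain a sharp bound on the smallest nonzero eigenvalue. Finally, we do not determine the least possible $\mathrm{CCR}_k$ for a given ratio $k/d$; the one-hot example shows that Gaussian noise does not always attain it.

\end{document}
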